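\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{propos}[thm]{Proposition}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\cP{{\mathcal P}}
\def\cN{{\mathcal N}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cI{{\mathcal I}}
\def\one{{\mathbf 1}}
\def\bth{{\bar\theta}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\centerline{\Large Multiclass queues, Demazure atoms}
\centerline{\Large and the number of counters}

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
The translation-ergodic invariant measure of the TASEP with $n$ classes of
particle is the output of a tandem of priority queues, whose state consists of
$n(n-1)/2$ queue lengths. We construct the same measure from an explicit Markov
chain with only $n-1$ counters, obtained as a Doob transform by Demazure atoms.
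The number $n-1$ is optimal in the following sense. Fix $n\ge2$ and positive
densities for all classes and for the holes. On $\Z$, the matrix of joint
probabilities of two adjacent blocks of $L$ sites has rank of order $L^{n-1}$.
On a ring of $N$ sites, the smallest matrices which give an exact matrix product
solution have size of order $N^{n-1}$. The reduction is special to total
asymmetry: for the ASEP on $\Z$ with any $0<q<1$, the rank is of order
$L^{n(n-1)/2}$.

\medskip
\noindent{\bf MSC-class} 60K35, 60K25, 82C22, 05E05

\section{Introduction}

Invariant measures of multiclass exclusion processes are not product measures,
but they can be generated from left to right by a device with some memory. For
two classes the memory is a single integer. It is the index of the matrices of
Derrida, Janowsky, Lebowitz and Speer \cite{DJLS}, or the length of an $M/M/1$
queue \cite{Angel,FM07}. We ask how much memory is needed for $n$ classes.

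Configurations are elements of $\{1,\dots,n+1\}^\Z$, where $n\ge2$ and the value
$n+1$ is a hole. For $k<l$, neighbouring values $(l,k)$ become $(k,l)$ at rate
$1$, and the opposite exchange has rate $q$. This is the \emph{multiclass TASEP}
if $q=0$ and the \emph{multiclass ASEP} if $0<q<1$. Fix
$0<\rho^1<\dots<\rho^n<1$. Exactly one invariant measure $\mu_q$ is ergodic
under translations and gives density $\rho^k$ to the values at most $k$, for
each $k$; see \cite{FM07,AAV,Martin}. We write $\mu=\mu_0$.

Ferrari and Martin \cite{FM06,FM07} obtain $\mu$ from $n-1$ priority queues in
tandem. They show in \cite{FM06} that it is also invariant for the discrete
Hammersley process and the sequential TASEPs, and that it is a fixed point of a
priority queue. Their $j$th queue holds $j$ classes of customer, so the state of
the system consists of $n(n-1)/2$ counters. The same number of tensor factors
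appears in the matrix product solutions of \cite{EFM,AAMP,KMO}. It appears again
in the solutions for the ASEP \cite{PEM,CGW,KOS}, and in the queueing
construction of $\mu_q$ by Martin \cite{Martin}, which answers a question of
\cite{FM06}. The only smaller solution that we know is the earlier one of
Mallick, Mallick and Rajewsky \cite{MMR} for the TASEP with $n=3$. It has two
tensor factors rather than three, and it has negative entries.

To compare constructions we use the \emph{Hankel rank} \cite{Fliess}. Write
$\mu_q(w)$ for the probability of seeing the word $w$ on a given interval, and
put
\begin{equation}\label{rank}
 R_q(L)=\operatorname{rank}\big(\mu_q(vw)\big)_{v,w\in\{1,\dots,n+1\}^L}.
\end{equation}
Any hidden Markov model with $D$ states which is exact on $2L$ sites has
$D\ge R_q(L)$. So does any matrix product formula with $D\times D$ matrices and
boundary vectors. The rank also bounds the number of counters. Consider a
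stationary network with $d$ counters which move by at most one at each step, and
whose transition probabilities depend only on which counters are zero. The law
of its next $L$ outputs depends only on the counters truncated at $L$, so its
rank is at most $(L+1)^d$. The tandem therefore gives $R_0(L)=O(L^{n(n-1)/2})$.

We show that, for fixed $n$, $q$ and densities,
\[
 R_0(L)\asymp L^{n-1},\qquad\qquad R_q(L)\asymp L^{n(n-1)/2}\quad(0<q<1).
\]
For the TASEP the smaller exponent is attained without negative weights. We
construct a positive recurrent Markov chain on $\Z_+^{n-1}$ whose output is
$\mu$. At each step its coordinates change by at most one and may then be
permuted. Counting its closed paths gives the stationary distribution on a ring,
through matrices whose size is optimal up to a constant when all densities are
bounded below. The chain is not a network of the kind just described, since its
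transition probabilities involve ratios of polynomials indexed by the state. All
our bounds concern exact representations.

The polynomials are the \emph{Demazure atoms} of Lascoux and Sch\"utzenberger
\cite{LS}. Their role resembles that of Schur functions for the non-colliding
walks associated with one-class queues in tandem \cite{KOR}. Atoms are already
known to be generating functions of multiline queues, with one variable for each
site; see for example \cite{MNS}. Here they have $n-1$ variables, whatever the
number of sites.

In Section \ref{sconstr} we define the chain and state Theorem \ref{tchain},
which identifies its output. This is proved in Section \ref{sinv}. In Section
\ref{slower} we determine the order of $R_0(L)$ and of the smallest matrices on
a ring (Theorems \ref{trank} and \ref{tring}). Section \ref{sasep} treats the
ASEP (Theorem \ref{tasep}).

\section{Construction of the measure}\label{sconstr}

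Throughout, $m=n-1$ and $\Z_+=\{0,1,\dots\}$. Intervals are intervals of
integers, and $\one_I$ is the indicator vector of $I$. The transposition $s_i$
exchanges the $i$th and $(i+1)$st coordinates, letters or variables.

\subsection{Moves}

For $c\in\Z^m$ and $1\le k\le n$, let $S_k(c)$ be the set of rearrangements $b$
of $c$ such that
\begin{equation}\label{Sk}
\begin{aligned}
 c_i\le b_i&<\min\{c_j:\ i<j<k,\ c_j>c_i\} &&\text{for } i<k,\\
 c_j\ge b_j&>\max\{c_i:\ k\le i<j,\ c_i<c_j\} &&\text{for } j\ge k,
\end{aligned}
\end{equation}
where $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Note that
$c\in S_k(c)$.

A \emph{move} from $a\in\Z_+^m$ has two stages. It ends at some $b\in\Z_+^m$ and
carries a \emph{label}.

\smallskip
\noindent{\bf Arrivals.} Choose $\alpha\in\{0,1\}^m$ and put $a'=a+\alpha$. The
choice must be \emph{admissible}: if $i<j$ and $a_i<a_j$, then $a'_i<a'_j$.

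\smallskip
\noindent{\bf Service.} Choose whether there is a service. If there is none, the
label is $n+1$ and $b=a'$. If there is one, the label is $k$, where $k-1$ is the
position of the last zero of $a'$ ($k=1$ if $a'$ has no zero). In this case
choose any $b\in S_k(a'-\one_{[k,m]})$.

\smallskip
Let $W_k(a,b)$ be the number of moves from $a$ to $b$ with label $k$. Taking
$\alpha=\one_{[k,m]}$ shows that $W_k(0,0)\ge1$ for every $k$.

\subsection{The Markov chain}

On Laurent polynomials in $y_1,\dots,y_m$ define
\[
 \theta_if=y_{i+1}\,\frac{f-s_if}{y_i-y_{i+1}},\qquad \bth_i=1+\theta_i .
\]
Then $\theta_i^2=-\theta_i$, and $\theta_i$ commutes with multiplication by any
function symmetric in $y_i,y_{i+1}$. The \emph{atoms} $A_a$ and the \emph{keys}
$\kappa_a$, for $a\in\Z^m$, are defined by $A_a=\kappa_a=y^a$ when $a$ is weakly
decreasing, and by
\[
 A_{s_ia}=\theta_iA_a,\qquad \kappa_{s_ia}=\bth_i\kappa_a\qquad
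 \text{when } a_i>a_{i+1}.
\]
We use the following standard facts \cite{LS,Mason}. The definitions are
consistent. If $a_i=a_{i+1}$ then $\theta_iA_a=\theta_i\kappa_a=0$. The atoms
are homogeneous with nonnegative coefficients. They form a basis of the Laurent
polynomials, and those with $a\in\Z_+^m$ form a basis of
$\cP=\R[y_1,\dots,y_m]$. Also
\begin{equation}\label{key}
 \kappa_c=\sum_{b\preceq c}A_b,
\end{equation}
where $b\preceq c$ means that $b$ is a rearrangement of $c$ with
$\#\{i\le p:b_i\ge t\}\ge\#\{i\le p:c_i\ge t\}$ for all $p,t$. Finally, the
Cauchy identity of Lascoux \cite{Lascoux} states that
\begin{equation}\label{cauchy}
 \prod_{1\le i\le j\le m}\frac1{1-y_iu_j}
 =\sum_{a\in\Z_+^m}A_a(y)\,\kappa_{(a_m,\dots,a_1)}(u_m,\dots,u_1).
\end{equation}

Put
\[
 r_j=\frac{\rho^j}{1-\rho^j},\qquad z_k=r_k\cdots r_n,\qquad z_{n+1}=1,\qquad
 Z(x)=\prod_{j=1}^n(1+xr_j),
\]
and write $f(r)$ for $f(r_1,\dots,r_m)$. For $a,b\in\Z_+^m$ define
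\begin{align*}
 P_k(a,b)&=\frac{z_k}{Z(1)}\,W_k(a,b)\,\frac{A_b(r)}{A_a(r)},\\
 \varpi(a)&=A_a(r)\,\kappa_{(a_m,\dots,a_1)}(r_n^{-1},\dots,r_2^{-1})
 \prod_{1\le i<j\le n}(1-r_i/r_j).
\end{align*}

\begin{thm}\label{tchain}
Let $n\ge2$.
\begin{itemize}
\item[(i)] Let $0<\rho^1<\dots<\rho^n<1$. Then $\sum_kP_k$ is the transition
matrix of an irreducible Markov chain on $\Z_+^{n-1}$, with stationary
distribution $\varpi$. Run it in equilibrium, going from $a$ to $b$ with label
$k$ with probability $P_k(a,b)$. The sequence of labels has law $\mu$.
\item[(ii)] Consider the multiclass TASEP on a ring of $N$ sites on which all the
values $1,\dots,n+1$ are present. The stationary probability of $w_1\dots w_N$ is
proportional to the number of closed paths of $N$ moves with labels
$w_1,\dots,w_N$. All states on these paths have entries at most $(2N+2)(n-1)$.
\end{itemize}
\end{thm}

\subsection{The cases $n=2$ and $n=3$}

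For $n=2$ we have $A_a=y_1^a$, and the chain is the usual $M/M/1$ queue. The
labels $1,2,3$ record a departure, an unused service and no service.

For $n=3$ the state is $(a_1,a_2)$, and arrivals may not destroy an inequality
$a_1<a_2$. A service lowers both counters if both are positive (label $1$), and
does nothing if the second is zero (label $3$). Otherwise it takes $(0,g+1)$ to
$(0,g)$ or to $(g,0)$ (label $2$). The words $1234$, $1423$, $1243$, $1324$,
$1342$, $1432$ have $9,5,3,3,3,1$ closed paths, which are the known stationary
weights on four sites.

\section{Invariance}\label{sinv}

We prove Theorem \ref{tchain} in three steps. First we express the matrices
$W_k$ through simple operators on $\cP$ (Propositions \ref{plower} and
\ref{pmoves}). Then we show that they satisfy exchange relations (Propositions
\ref{pFG} and \ref{pexch}). Invariance follows from these by the usual
telescoping argument, as in \cite{CGW,KOS}.

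\subsection{Lowering operators}

Let $\cN$ be the span of the atoms $A_a$ for which $a$ has a negative entry. Let
$\Pi$ be the projection onto $\cP$ with kernel $\cN$; it commutes with every
$\theta_i$. Define
\[
 d_jf=\Pi(y_j^{-1}f),\qquad f\in\cP.
\]
Then $d_j$ lowers the degree by one, and $d_jy_j=1$. A direct calculation gives
\begin{equation}\label{hecke}
 y_{i+1}^{-1}\theta_i=\bth_i\,y_i^{-1},\qquad
 y_i^{-1}\bth_i=\theta_i\,y_{i+1}^{-1}.
\end{equation}
We write $h_t$ and $e_t$ for the complete and elementary symmetric polynomials.

\begin{propos}\label{plower}
$ $
\begin{itemize}
\item[(i)] The $d_j$ commute, and $d^\beta f=\Pi(y^{-\beta}f)$ for
$\beta\in\Z_+^m$ and $f\in\cP$.
\item[(ii)] $d_j$ commutes with $y_i$ when $i<j$.
\item[(iii)] If $g=\prod_{l=s+1}^mh_{t_l}(y_1,\dots,y_l)$, then $d_jg=0$ for all
$j\le s$.
\end{itemize}
\end{propos}

\begin{proof}
We first show that $\cN$ is the smallest subspace which is stable under the
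$\theta_i$ and contains all monomials $y^b$ with $b_m<0$. Every atom in $\cN$ is
obtained from such a monomial by applying operators $\theta_i$. So we need only
show that these monomials lie in $\cN$.

Let $\lambda$ be the decreasing rearrangement of $a$, and let $p$ be the last
index with $\lambda_p=a_m$. Then $A_a$ is obtained from
$\theta_{m-1}\cdots\theta_py^\lambda$ by applying operators $\theta_i$ with
$i<m-1$. The exponents of $y_i,y_{i+1}$ in $\theta_iy^b$ lie between $b_i$ and
$b_{i+1}$, so $A_a$ has degree at most $a_m$ in $y_m$. Hence the atoms indexed by
$\{a\in[-M,M]^m:a_m<0\}$ lie in the span of the monomials with the same indices.
By counting dimensions the two spans agree, and the claim follows.

(i) By \eqref{hecke}, $y_j^{-1}\theta_i$ is a linear combination of operators
$\theta_iy_l^{-1}$ and $y_l^{-1}$. The description of $\cN$ then gives
$y_j^{-1}\cN\subset\cN$, that is, $\Pi y_j^{-1}\Pi=\Pi y_j^{-1}$.

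(ii) Let $f_1\in\R[y_1,\dots,y_{j-1}]$ and $f_2\in\R[y_j,\dots,y_m]$. Write
$y_j^{-1}f_2=f_3+f_4$, where $f_3$ is a polynomial and $f_4$ lies in the analogue
of $\cN$ for the variables $y_j,\dots,y_m$. Since $f_1$ commutes with
$\theta_j,\dots,\theta_{m-1}$, we have $f_1f_4\in\cN$. Thus
$d_j(f_1f_2)=f_1f_3$, and $f_3$ does not depend on $f_1$.

(iii) Since $\bth_lh_t(y_1,\dots,y_l)=h_t(y_1,\dots,y_{l+1})$, we have
$g=\bth_s\cdots\bth_{m-1}g'$ with $g'=\prod_{l>s}h_{t_l}(y_1,\dots,y_{l-1})$.
Now $d_mg'=0$, because $g'$ does not involve $y_m$. By \eqref{hecke},
$d_i\bth_i=\theta_id_{i+1}$, and so $d_sg=0$. For $j<s$ we have $g=\bth_jg$, so
$d_jg=\theta_jd_{j+1}g=0$ by descending induction.
\end{proof}

In particular $d_j1=0$. So on $\R[y_1,\dots,y_j]$ the operator $d_j$ is
$f\mapsto(f-f|_{y_j=0})/y_j$, while $d_l$ vanishes there for $l>j$. Put
\[
 p_j=1-y_jd_j,\qquad F_I(x)=\prod_{i\in I}(1+xy_i),\qquad
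 G_I(x)=\prod_{i\in I}(x+d_i),
\]
with $p_0=p_{m+1}=1$. For $1\le j\le m$ we have $p_jy_j=0$, $d_jp_j=0$ and
$p_j^2=p_j$. Define $X_{n+1}(x)=F_{[1,m]}(x)$ and, for $1\le k\le n$,
\begin{equation}\label{Xdef}
 X_k(x)=x\,p_{k-1}\,d_k\cdots d_m\,F_{[1,m]}(x)
       =x\,F_{[1,k-2]}(x)\,p_{k-1}\,G_{[k,m]}(x).
\end{equation}
The two expressions agree by Proposition \ref{plower}. For a word $w$ of length
$L$ we write
\[
 X_w(x_1,\dots,x_L)=X_{w_L}(x_L)\cdots X_{w_1}(x_1).
\]
Omitted parameters are equal to $1$.

\subsection{Moves as operators}

The first identity below is a case of the Pieri rule for atoms \cite{HLMW}, and
the second is a Chevalley formula of the kind found in \cite{PR}. We prove them
in the form that we need.

\begin{propos}\label{pmoves}
For $a,c\in\Z^m$ and $1\le k\le n$,
\begin{equation}\label{pieri}
 F_{[1,m]}(x)A_a=\sum_{\alpha\text{ admissible}}x^{|\alpha|}A_{a+\alpha},
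 \qquad
 \frac{A_{c+\one_{[k,m]}}}{y_k\cdots y_m}=\sum_{b\in S_k(c)}A_b .
\end{equation}
Consequently $X_kA_a=\sum_bW_k(a,b)A_b$ for $a\in\Z_+^m$ and $1\le k\le n+1$, and
\begin{equation}\label{left}
 \sum_kz_k\,\big(X_k(x)f\big)(r)=Z(x)f(r),\qquad f\in\cP.
\end{equation}
\end{propos}

\begin{proof}
If $a$ is weakly decreasing, every $\alpha$ is admissible. Also
$A_{a+\alpha}=y^{a+\alpha}$, because
$\theta_i(y_i^{t+1}y_{i+1}^t)=y_i^ty_{i+1}^{t+1}$. So the first identity holds
for such $a$. Suppose that it holds for some $a$ with $a_i>a_{i+1}$, and apply
$\theta_i$. The terms with $(a+\alpha)_i=(a+\alpha)_{i+1}$ vanish, and the others
become exactly the admissible terms for $s_ia$. This proves the first identity.

For the second, call $[1,k-1]$ and $[k,m]$ the \emph{blocks}. Suppose first that
$c$ is weakly decreasing on each block. Then \eqref{Sk} only asks that
$b_i\ge c_i$ on the first block and $b_j\le c_j$ on the second, which is
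equivalent to $b\preceq c$. By \eqref{key} the right side is $\kappa_c$.

Put $\iota=\one_{[k,m]}$ and $a=c+\iota$. Sort $a$ by exchanging adjacent entries
with $a_i<a_{i+1}$, and permute $\iota$ along with it. At each exchange
$(\iota_i,\iota_{i+1})=(0,1)$, so \eqref{hecke} gives
$y^{-\iota}A_a=\bth_i(y^{-s_i\iota}A_{s_ia})$. At the same time
$(a-\iota)_i\le(a-\iota)_{i+1}$, so
$\kappa_{a-\iota}=\bth_i\kappa_{s_i(a-\iota)}$. At the end $a$ and $a-\iota$ are
both weakly decreasing, since equal entries are never exchanged. Thus
$y^{-\iota}A_a=\kappa_{a-\iota}$ holds at the end, and hence at the start.

It remains to show that $\theta_i$ carries the sum over $S_k(c)$ to the sum over
$S_k(s_ic)$, when $i,i+1$ are in the same block and $u=c_i>v=c_{i+1}$. Only the
conditions on $(b_i,b_{i+1})$ differ between the two sets. Take the first block.
Let $U$ and $V$ be the least entries among $c_{i+2},\dots,c_{k-1}$ which exceed
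$u$ and $v$ respectively. The conditions for $c$ and for $s_ic$ are
\[
 (b_i,b_{i+1})\in[u,U)\times[v,V)\qquad\text{and}\qquad
 (b_i,b_{i+1})\in[v,\min(u,V))\times[u,U).
\]
If $V\le u$, then $b_i>b_{i+1}$ throughout the first set, and $\theta_i$
transposes it into the second. If $V>u$, then $V=U$. Now $\theta_i$ kills the sum
over the symmetric part $[u,U)^2$ and transposes the rest. In the second block,
let $U,V$ be the greatest entries among $c_k,\dots,c_{i-1}$ below $u,v$. The two
sets are $(U,u]\times(V,v]$ and $(V,v]\times(\max(U,v),u]$, and the argument is
the same.

Let $a\in\Z_+^m$. By \eqref{pieri}, $d_k\cdots d_mA_a$ equals
$A_a/(y_k\cdots y_m)$ if $a_k,\dots,a_m>0$, and is zero otherwise. Hence
$p_{k-1}d_k\cdots d_mA_a$ equals $A_a/(y_k\cdots y_m)$ if a service in state $a$
has label $k$, and is zero otherwise. This identifies the matrix of $X_k$. It
also gives $\sum_{k\le n}y_k\cdots y_mX_k(x)=xF_{[1,m]}(x)$, which implies
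\eqref{left}.
\end{proof}

\subsection{Exchange relations}

\begin{propos}\label{pFG}
For every interval $I\subset[1,m]$,
\[
 (x'-x)\,G_I(x')F_I(x)=x'F_I(x)G_I(x')-xF_I(x')G_I(x).
\]
\end{propos}

\begin{proof}
Let $I=[p,s]$. The space $\cP$ is spanned by products $fg$, with
$f\in\R[y_1,\dots,y_s]$ and $g$ as in Proposition \ref{plower}(iii). Both sides
commute with $y_1,\dots,y_{p-1}$ and with $\theta_p,\dots,\theta_{s-1}$, and $g$
is symmetric in $y_1,\dots,y_s$. So it is enough to test the identity on
$y^\lambda g$, where $\lambda$ is supported on $I$ and weakly decreasing there.

Let $J=[t,s]$ be the part of $I$ where $\lambda$ vanishes, and let $\ell=|J|$.
The function
\[
 H=y^\lambda\prod_{i\in I\setminus J}(1+xy_i)(1+x'y_i)/y_i
\]
is a polynomial in $y_p,\dots,y_{t-1}$, symmetric in $x,x'$. By Proposition
\ref{plower},
\[
 G_I(x')F_I(x)y^\lambda g=H\,G_J(x')F_J(x)g,\qquad
 F_I(x)G_I(x')y^\lambda g=H\,x'^{\,\ell}F_J(x)g .
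\]
For $0\le j\le\ell$ we have in the same way
\[
 G_J(x')(y_t\cdots y_{t+j-1}\,g)=x'^{\,\ell-j}F_{[t,t+j-1]}(x')\,g .
\]
Apply the product of the $\bth_i$ along a reduced word for the longest
permutation of $J$. This operator commutes with $G_J$ and with $g$. It sends
$y_t\cdots y_{t+i-1}$ to $e_i=e_i(y_t,\dots,y_s)$, and kills all other squarefree
monomials in these variables. We obtain
$G_J(x')e_jg=\sum_{i\le j}x'^{\,\ell-j+i}e_ig$. Multiplying by $x^j$ and summing
over $j$ gives
\begin{align*}
 (x'-x)G_J(x')F_J(x)g&=\sum_i\big(x'^{\,\ell+1}x^i-x^{\ell+1}x'^{\,i}\big)e_ig\\
 &=\big(x'^{\,\ell+1}F_J(x)-x^{\ell+1}F_J(x')\big)g .\qedhere
\end{align*}
\end{proof}

For a polynomial $\varphi(y,u)$, let $\langle\varphi\rangle$ be the operator
obtained by replacing each monomial $y^\beta u^\gamma$ by $y^\beta d^\gamma$. By
\eqref{Xdef}, $X_k(x)=\langle\sigma_k(x)\rangle$, where
$\sigma_{n+1}(x)=F_{[1,m]}(x)$ and
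\[
 \sigma_k(x)=x\,(1-y_{k-1}u_{k-1})\prod_{i\le k-2}(1+xy_i)\prod_{i\ge k}(x+u_i),
 \qquad k\le n,
\]
with $y_0=u_0=0$. The polynomial $\sigma_k$ involves $y_i$ only for $i\le k-1$,
and $u_i$ only for $i\ge k-1$. So Proposition \ref{plower}(ii) gives
\begin{equation}\label{sorted}
 X_l(x')X_k(x)=\langle\sigma_l(x')\sigma_k(x)\rangle,\qquad k<l.
\end{equation}
More generally, if $w$ is weakly increasing then $X_w(x_1,\dots,x_L)$ is given by
the product of the $\sigma_{w_t}(x_t)$, except that a repeated factor $1-y_ju_j$
is taken only once.

\begin{propos}\label{pexch}
The product $X_k(x')X_k(x)$ is symmetric in $x,x'$. For $k<l$,
\begin{equation}\label{exch}
 (x'-x)X_k(x')X_l(x)=x'\big[X_l(x)X_k(x')-X_l(x')X_k(x)\big].
\end{equation}
\end{propos}

\begin{proof}
The first statement follows from the last remark. For the second put $i=k-1$,
$j=l-1$ and $J=[i+1,j-1]$. For an interval $I$ let $E_I=(x'-x)G_I(x')F_I(x)$. By
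Proposition \ref{pFG},
\begin{equation}\label{twoterms}
 E_I=\Big\langle x'\prod_{h\in I}(1+xy_h)(x'+u_h)
 -x\prod_{h\in I}(1+x'y_h)(x+u_h)\Big\rangle .
\end{equation}
Using Proposition \ref{plower}(ii), $p_iy_i=0$ and $d_jp_j=0$, the left side of
\eqref{exch} becomes
\begin{equation}\label{lhs}
 \chi\,F_{[1,i-1]}(x)F_{[1,i-1]}(x')\;p_iE_Jp_j\;G_{[j+1,m]}(x)G_{[j+1,m]}(x'),
\end{equation}
where $\chi=xx'^{\,2}$ if $l\le n$, and $\chi=x'$ if $l=n+1$.

If $i\ge1$ then $E_{J\cup\{i\}}=(x+x'+d_i+xx'y_i)E_J$. If $j\le m$ then
$E_{J\cup\{j\}}=E_J(x+x'+d_j+xx'y_j)$. These can be rewritten as
\begin{align*}
 p_iE_J&=(1+xy_i)(1+x'y_i)E_J-y_iE_{J\cup\{i\}},\\
 xx'E_Jp_j&=E_J(x+d_j)(x'+d_j)-E_{J\cup\{j\}}d_j .
\end{align*}
Substitute \eqref{twoterms}. The effect of $p_i$ is to multiply the two terms of
$E_J$, inside the brackets, by
\[
 (1-y_iu_i)(1+xy_i)\quad\text{and}\quad(1-y_iu_i)(1+x'y_i)
\]
respectively. The effect of $p_j$ is to multiply them by
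\[
 (1-y_ju_j)(x'+u_j)/x'\quad\text{and}\quad(1-y_ju_j)(x+u_j)/x.
\]
The two effects combine, since the formula for $p_i$ also applies to
$J\cup\{j\}$. In all cases \eqref{lhs} equals
$x'\langle\sigma_l(x)\sigma_k(x')-\sigma_l(x')\sigma_k(x)\rangle$. Now use
\eqref{sorted}.
\end{proof}

\subsection{Proof of Theorem \ref{tchain}}

By \eqref{exch}, for $k<l$ both $X_k(x')X_l(x)/x'$ and
$X_k(x')X_l(x)+X_l(x')X_k(x)$ are symmetric in $x,x'$. Differentiating at the
point where all parameters are $1$, we get
\begin{equation}\label{div}
 \Big(\frac{\partial}{\partial x_{t+1}}-\frac{\partial}{\partial x_t}\Big)X_w
 =\one\{w_t>w_{t+1}\}X_w-\one\{w_t<w_{t+1}\}X_{s_tw}.
\end{equation}
The right side is the loss minus the gain of the word $w$ through the bond
$(t,t+1)$, under the TASEP dynamics.

\smallskip
\noindent{\bf The line.}
Let $K$ be the power series \eqref{cauchy} with $u_j=1/r_{j+1}$. The homogeneous
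operators $y_j,d_j$ act on power series. The series $(1-y_ju_j)K$ is a series in
$y_1,\dots,y_{j-1}$ multiplied by a sum of polynomials as in Proposition
\ref{plower}(iii) with $s=j$. So it is killed by $d_j$, which means that
$d_jK=u_jK$. Hence
\begin{equation}\label{symbol}
 \langle\varphi\rangle K=\varphi(y,u)K .
\end{equation}
Put $T_0=Z(x)$, $T_{n+1}=0$ and
$T_k=\prod_{i<k}(1+xy_i)\prod_{j>k}(1+xr_j)$ for $1\le k\le n$. At our value of
$u$ we have $z_k\sigma_k(x)=T_{k-1}-T_k$, and therefore
\begin{equation}\label{right}
 \sum_kz_kX_k(x)K=Z(x)K .
\end{equation}

By \eqref{left}, $\sum_kP_k$ is stochastic. By \eqref{cauchy} and \eqref{right},
$\varpi$ is a stationary probability, and it is positive everywhere. Suppose that
$a\ne0$, with last nonzero entry $a_j$. The arrivals $\alpha=\one_{[j+1,m]}$,
followed by a service, decrease the sum of the entries. So $0$ can be reached
from every state. Since all states are recurrent, the chain is irreducible, and
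the sequence of labels is ergodic.

For positive parameters put
\begin{equation}\label{Psi}
 \Psi_w(x_1,\dots,x_L)=\frac{\big(X_w(x_1,\dots,x_L)K\big)(r)}{K(r)}
 \prod_t\frac{z_{w_t}}{Z(x_t)} .
\end{equation}
The expansion in atoms has nonnegative terms, and converges by \eqref{left}. When
all $x_t=1$, this is the probability that the labels spell $w$. At $x=1$ and
$y=r$ we have $T_k=Z(1)(1-\rho^k)$, so the labels at most $k$ have density
$\rho^k$.

Extend $w$ by letters $w_0$ and $w_{L+1}$. Sum \eqref{div} over these letters and
over $0\le t\le L$. The net rate of loss of the cylinder $w$ is then
$\partial/\partial x_{L+1}-\partial/\partial x_0$ applied to
$\sum_{w_0,w_{L+1}}\Psi_{w_0ww_{L+1}}$. By \eqref{left} and \eqref{right} this
sum depends on neither $x_0$ nor $x_{L+1}$. So the law of the labels is
invariant. It is ergodic and has the right densities, so it is $\mu$.

\smallskip
\noindent{\bf The ring.}
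Suppose that a state on a closed path has an entry larger than $(2N+2)m$. Then
there is a level $\tau>N+1$ below that entry, at distance more than $N+1$ from
all entries of the state. No entry crosses $\tau$ along the path. The set $S$ of
positions of the entries above $\tau$ is nonempty, and changes only in the
rearrangements. By \eqref{Sk}, a rearrangement with label $k$ can only replace
elements of $S\cap[k,m]$ by elements of $[1,k-1]$. The sum of the elements of $S$
then decreases. As the path is closed, $S$ is constant. But the label $j+1$
requires the $j$th entry to be zero, and this label occurs for every
$j\in[1,m]$. This is a contradiction.

So $\Tr X_w(x_1,\dots,x_N)$, computed in the basis of atoms, is a finite sum over
closed paths. It is positive since $W_k(0,0)\ge1$. Summing \eqref{div} around the
ring shows that the weights $\Tr X_w$ are stationary. \qed

\section{Lower bounds for the TASEP}\label{slower}

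\begin{thm}\label{trank}
For $n\ge2$, $0<\rho^1<\dots<\rho^n<1$ and $L\ge1$,
\[
 \frac1{(n-1)!}\binom L{n-1}\le R_0(L)\le(L+1)^{n-1}.
\]
\end{thm}

\begin{thm}\label{tring}
Let $n\ge2$ and $\delta>0$. On a ring of $N$ sites, fix the number of sites with
each value $1,\dots,n+1$, all these numbers being at least $\delta N$. Let $D$ be
the least size of complex square matrices $Y_1,\dots,Y_{n+1}$ such that every
such configuration $w$ has stationary probability $\Tr(Y_{w_N}\cdots Y_{w_1})$
under the TASEP. Then
\[
 cN^{n-1}\le D\le CN^{n-1},
\]
where $c,C>0$ depend only on $n$ and $\delta$.
\end{thm}

Both lower bounds use the word $\omega=(n,n-1,\dots,2)$, which resets the chain.
Regeneration properties of this kind for the tandem go back to \cite{FM07}. For
$1\le j\le m$ and $f\in\R[y_1,\dots,y_j]$, formula \eqref{Xdef} gives
$X_{j+1}f=F_{[1,j-1]}(1)\,f|_{y_j=0}$. Hence
\begin{equation}\label{reset}
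 X_\omega f=f(0)
\end{equation}
for every polynomial or power series $f$. Let $B_M$ be the matrix with entries
$B(v,w)=(X_wX_v1)(0)$, indexed by words of length at most $M$.

\begin{propos}\label{pB}
The rank of $B_M$ is at least $\binom{M+m}m/m!$.
\end{propos}

\begin{proof}
Let $\lambda$ be a partition with at most $m$ parts and $|\lambda|\le M$. There
are at least $\binom{M+m}m/m!$ of these. Let $v$ be the weakly increasing word in
the letters $3,\dots,n+1$ which has $\lambda_i$ letters at least $i+2$, for each
$i$. Then $X_v1=\prod_i(1+y_i)^{\lambda_i}$. These polynomials are linearly
independent and have degree at most $M$. So it is enough to show that a
polynomial $f$ of degree at most $M$ is zero if $(X_wf)(0)=0$ for all words $w$
of length at most $M$.

Let $0\le\nu_1\le\dots\le\nu_m\le M$. Let $w$ be the weakly increasing word in
the letters $1,\dots,m$ which has $\nu_i$ letters at most $i$. Then
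\[
 (X_wf)(0)=\Big(\prod_i(1+d_i)^{\nu_i}f\Big)(0)
 =\sum_{|\beta|\le M}(d^\beta f)(0)\prod_i\binom{\nu_i}{\beta_i}.
\]
This is a polynomial of degree at most $M$ in the variables
$\gamma_i=\nu_i-\nu_{i-1}$, where $\nu_0=0$. It vanishes on the simplex
$\{\gamma\in\Z_+^m:|\gamma|\le M\}$, and hence identically. Thus
$(d^\beta f)(0)=0$ for all $\beta$. Suppose that $f\ne0$. Let $y^\beta$ be its
leading monomial in the lexicographic order which compares $y_m$ first, then
$y_{m-1}$, and so on. Then $d_1^{\beta_1}\cdots d_m^{\beta_m}f$ is the
coefficient of $y^\beta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trank}]
By \eqref{Psi} and \eqref{reset}, $\mu(\omega vw\omega)$ equals $B(v,w)$ times a
positive function of $v$ and a positive function of $w$. Rows and columns indexed
by shorter words are sums of rows and columns of the matrix in \eqref{rank}. So
$R_0(M+m)\ge\operatorname{rank}B_M$, which gives the lower bound.

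Let $V$ be the space of series $\varphi K$, where $\varphi$ is a polynomial of
degree at most $L$ in each $y_i$. If $v$ is weakly increasing of length $L$, then
$X_v(x_1,\dots,x_L)K\in V$, by \eqref{symbol} and the remark after
\eqref{sorted}. When the $x_t$ are distinct, \eqref{exch} and induction on the
number of inversions extend this to all $v$ of length $L$. As $V$ has finite
dimension, we may let all $x_t\to1$. By \eqref{Psi}, the row of \eqref{rank}
indexed by $v$ is, up to a scalar, a linear function of $X_vK$. Hence
$R_0(L)\le\dim V=(L+1)^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tring}]
For the upper bound, restrict the matrices of the $X_k$ to the states allowed by
Theorem \ref{tchain}(ii), and normalize.

For the lower bound we may take $N$ large. Let $M=\lfloor\delta N/4\rfloor-1$.
For words $v,w,v',w'$ of length at most $M$, form a configuration from the two
consecutive arcs
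\[
 w'\,\omega\,s\,\omega\,v\qquad\text{and}\qquad w\,\omega\,s'\,\omega\,v' .
\]
Choose $s=s(w',v)$ so that the first arc contains each value exactly $2M+2$
times. Choose $s'=s'(w,v')$ so that the second arc contains all the remaining
values. By \eqref{reset}, the number of closed paths is
\[
 (X_s1)(0)\cdot B(v,w)\,B(v',w')\cdot(X_{s'}1)(0),
\]
and the outer factors are positive. As a matrix with rows $(w',v)$ and columns
$(w,v')$, this has rank $(\operatorname{rank}B_M)^2$. On the other hand, the
bilinear form $\Tr(YY')$ on $D\times D$ matrices has rank $D^2$. So
$D\ge\operatorname{rank}B_M$, and Proposition \ref{pB} applies.
\end{proof}

\section{ASEP}\label{sasep}

\begin{thm}\label{tasep}
Let $n\ge2$, $0<q<1$ and $0<\rho^1<\dots<\rho^n<1$. There is $c>0$ such that, for
all $L\ge1$,
\[
 cL^{n(n-1)/2}\le R_q(L)\le(L+1)^{n(n-1)/2}.
\]
\end{thm}

We work with Martin's queues. We first show that the parameters $x_t$ can be
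varied at the cost of $n$ extra sites (Propositions \ref{pqexch} and
\ref{pparam}). We then use this freedom to isolate each counter (Proposition
\ref{pdiag}).

\subsection{Queues with rejected services}

The state is $s=(s_{j,l})_{1\le l<j\le n}\in\Z_+^E$, where $E=n(n-1)/2$. Here
$s_{j,l}$ counts the customers of class $l$ waiting for line $j$. At each time,
draw independent Bernoulli variables $\alpha^1,\dots,\alpha^n$ with means
$\rho^1,\dots,\rho^n$. The lines act in order, and a customer leaving line $j-1$
arrives at line $j$.

If $\alpha^j=0$, the arriving customer, if any, joins the queue and nobody
leaves. If $\alpha^j=1$, let $l$ be the class of the arriving customer, with
$l=j$ if there is none. For each $k<l$, with probability
$q^{s_{j,1}+\dots+s_{j,k-1}}(1-q^{s_{j,k}})$ a waiting customer of class $k$
leaves and the arriving customer, if any, joins the queue. Otherwise a customer
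of class $l$ leaves and the queue is unchanged. The output is the class leaving
line $n$, or $n+1$ if $\alpha^n=0$.

The chain is irreducible. Indeed, single services can empty the system, and
$\alpha=\one_{[l,j-1]}$ can increase $s_{j,l}$ alone. The total length of each
queue is a positive recurrent birth and death chain. So there is a unique
stationary distribution, which we again call $\varpi$, and it is positive
everywhere. The stationary output has law $\mu_q$ \cite[Section 3]{Martin}.

Let $M_k^\alpha$ be the operator on $\ell^1(\Z_+^E)$ which describes one step
with input $\alpha$ and output $k$, including the probability of $\alpha$. Put
$M_k(x)=\sum_\alpha x^{|\alpha|}M_k^\alpha$, and define $M_w(x_1,\dots,x_L)$ as
we did $X_w$. Then $\mu_q(w)=\one^TM_w\varpi$, where $\one^T$ sums over states.

For a given output and a given increment of $s$, the probability of a step is a
polynomial of degree at most one in each $q^{s_{j,l}}$. It vanishes when the step
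would leave $\Z_+^E$. So if $w$ has length $L$, the function $\one^TM_w$ is a
polynomial of degree at most $L$ in each $q^{s_{j,l}}$. This proves the upper
bound in Theorem \ref{tasep}.

\subsection{Varying the parameters}

The next result is the Zamolodchikov--Faddeev relation of \cite{CGW,KOS}. We
check it in our conventions. Put $\beta=x'-qx$. Call a pair $(\Phi,\Phi')$ of
operator-valued polynomials in $x,x'$ \emph{good} if $\Phi+\Phi'$ and
$(\Phi'-q\Phi)/\beta$ are symmetric polynomials. Equivalently,
$(\Phi,\Phi')=(S-\beta T,\ qS+\beta T)$ with $S,T$ symmetric.

\begin{propos}\label{pqexch}
Let $\Phi_{kl}=M_l(x')M_k(x)$. Then $\Phi_{kk}$ is symmetric, and
$(\Phi_{kl},\Phi_{lk})$ is good for $k<l$.
\end{propos}

\begin{proof}
The pairs $(x,x')$ and $(-\beta x,q\beta x')$ are good. The first of these
settles the case of one line. Suppose that the result holds for the operators
$Y_1(x),\dots,Y_j(x)$ of the first $j-1$ lines, and write $\Phi_{ll'}$ for their
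products.

For $l<j$, let $Q_l$ be multiplication by $q^{s_{j,l}}$. Let $\epsilon_l$
increase $s_{j,l}$ by one, and let $\delta_l$ decrease it by one with weight
$1-q^{s_{j,l}}$. Put $\epsilon_j=1$. Up to constant factors, the operators of the
first $j$ lines are $x\sum_la_{kl}Y_l(x)$ for $k\le j$, and
$\sum_l\epsilon_lY_l(x)$ for $k=j+1$. Here $a_{kl}=0$ for $l<k$,
$a_{kk}=Q_1\cdots Q_{k-1}$, and $a_{kl}=a_{kk}\delta_k\epsilon_l$ for $l>k$. For
each counter, $Q\epsilon=q\epsilon Q$, $\delta Q=qQ\delta$ and
$\delta\epsilon-q\epsilon\delta=1-q$. It follows that, for $k<k'$ and $l<l'$,
\begin{gather*}
 [a_{kl},a_{kl'}]=[a_{kl},\epsilon_l]=[a_{kl},\epsilon_{l'}]=0,\qquad
 a_{kl}a_{k'l}=q\,a_{k'l}a_{kl},\qquad a_{kl'}a_{k'l}=q\,a_{k'l}a_{kl'},\\
 [a_{k'l'},a_{kl}]=(1-q)\,a_{k'l}a_{kl'},\qquad
 a_{kl'}\epsilon_l=q\,\epsilon_la_{kl'}+(1-q)\,\epsilon_{l'}a_{kl}.
\end{gather*}

The new products with two equal indices involve only $\Phi_{ll}$ and
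$\Phi_{ll'}+\Phi_{l'l}$, so they are symmetric. Consider the new pair with
indices $k<k'$. The term $\Phi_{ll}$ contributes a symmetric multiple of $(1,q)$
if $k'\le j$, and of $(x,x')$ if $k'=j+1$. For $l<l'$ write
$(\Phi_{ll'},\Phi_{l'l})=(S-\beta T,qS+\beta T)$. These two terms together
contribute
\begin{align*}
 &xx'\big[(U+qV)S\,(1,q)+(U-V)T\,(-\beta,\beta)\big]&&\text{if }k'\le j,\\
 &(U+qV)S\,(x,x')+(U-V)T\,(-\beta x,q\beta x')&&\text{if }k'=j+1.
\end{align*}
Here $(U,V)=(a_{k'l'}a_{kl},\,a_{k'l}a_{kl'})$ in the first case, and
$(U,V)=(\epsilon_{l'}a_{kl},\,\epsilon_la_{kl'})$ in the second. All these pairs
are good.
\end{proof}

Let $V_L$ be the span of the vectors $M_w\varpi$, and $V^*_L$ the span of the
functions $\one^TM_w$, over words of length $L$. These spaces increase with $L$,
and $R_q(L)$ is the rank of the pairing between them.

\begin{propos}\label{pparam}
If $v$ has length $L$, every coefficient of the polynomial
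$M_v(x_1,\dots,x_L)\varpi$ lies in $V_{L+n}$. Every coefficient of
$\one^TM_v(x_1,\dots,x_L)$ lies in $V^*_{L+n}$.
\end{propos}

\begin{proof}
Put $M(x)=\sum_kM_k(x)$ and $\zeta(x)=\prod_j(1-\rho^j+x\rho^j)$. For $x>0$ the
operator $M(x)/\zeta(x)$ is stochastic. It commutes with $M(1)$ by Proposition
\ref{pqexch}. Uniqueness of $\varpi$ gives $M(x)\varpi=\zeta(x)\varpi$.

Let $\Lambda$ be a linear functional which vanishes on $V_{L+n}$. Work in the
ring of rational functions of $x_1,\dots,x_{L+n}$ which are regular at
$(1,\dots,1)$. Let $\cI$ be the ideal generated by the polynomials
$\Lambda(M_w(x_1,\dots,x_{L+n})\varpi)$. They vanish at $(1,\dots,1)$, so $\cI$
is proper. Since $q\ne1$, the element $x_{t+1}-qx_t$ is a unit. So by Proposition
\ref{pqexch}, for each $t$ the ideal is generated by polynomials symmetric in
$x_t,x_{t+1}$. It is therefore stable under the divided differences
$\nabla_t=(x_t-x_{t+1})^{-1}(1-s_t)$.

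Sum over the first $n$ letters of $w$, and divide by the units $\zeta(x_t)$. This
shows that $\cI$ contains $f=\Lambda(M_v(x_{n+1},\dots,x_{n+L})\varpi)$, which
has degree at most $n$ in each variable. Suppose that $f\ne0$. If $x_i$ is the
first variable on which $f$ depends, with degree $h$, then $i>n\ge h$. So
$\nabla_{i-h}\cdots\nabla_{i-1}f$ is defined, and up to sign it is the
coefficient of $x_i^h$ in $f$. Repeating this we find a nonzero constant in
$\cI$, which is impossible. Hence $f=0$, and the first statement follows.

The second statement is proved in the same way, summing over the last $n$ letters
and using $\one^TM(x)=\zeta(x)\one^T$.
\end{proof}

\subsection{Isolating the counters}

Let $\cA$ be the unital algebra generated by the coefficients of the $M_k(x)$.
Let $\cD$ be the set of multiplication operators $q^{\gamma\cdot s}$, with
$\gamma\in\Z^E$, which belong to $\cA$. Write $Q_{j,l}$, $\epsilon_{j,l}$ and
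$\delta_{j,l}$ for the operators attached to the counter $s_{j,l}$. The next step
has no analogue at $q=0$.

\begin{propos}\label{pdiag}
There is $D\in\cD$ such that $DQ_{j,l}\in\cD$ for all $l<j$.
\end{propos}

\begin{proof}
We regard all operators as acting on finitely supported vectors. Let $\cB$ be the
set of operators $D^{-1}B$ with $D\in\cD$ and $B\in\cA$. Since $\cD$ is closed
under products, it is enough to show that every $Q_{j,l}$ lies in $\cB$.

Let $D=q^{\gamma\cdot s}\in\cD$ and $B\in\cA$. Write $B=\sum_tB_t$, where the
\emph{component} $B_t$ changes $\gamma\cdot s$ by exactly $t$. Suppose that there
are $h+1$ components. For $0\le i\le h$ we have
\[
 D^{h-i}BD^i=\sum_tq^{-ti}D^hB_t\in\cA .
\]
Inverting a Vandermonde matrix gives $D^hB_t\in\cA$, and then also
$D^{h+1}BD^{-1}\in\cA$. It follows that $\cB$ is an algebra. If
$q^{\gamma\cdot s}\in\cB$, it is a ratio of elements of $\cD$, so its inverse is
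in $\cB$. Conjugating by its powers shows that $\cB$ is then closed under taking
components with respect to $\gamma\cdot s$.

For $1\le j<n$ let $N_j=\sum_{l\le j<i}s_{i,l}$. A step with input $\alpha$ and
output $k$ changes $N_j$ by $\alpha^j-\one\{k\le j\}$. We show by descending
induction that $q^{N_j}\in\cB$. Take the coefficient of $x^{n-j}$ in
$M_{j+1}(x)$, and then its component which preserves all $N_i$ with $i>j$. This
forces $\alpha=\one_{[j+1,n]}$. Line $j+1$ releases a class at most $j+1$, and
each later line releases a class no larger than the one it receives. So the
output $j+1$ requires every waiting customer of class at most $j$ at these lines
to be passed over. The component is therefore a positive multiple of $q^{N_j}$.

The output and the changes in the $N_j$ determine $\alpha$. Hence every
$M_k^\alpha$ lies in $\cB$.

We now argue by induction on the class $l$. Suppose that $Q_{i,k}\in\cB$ for all
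$k<l$, and take only components which preserve the counters of these classes. For
$j>l$, this component of $M_{n+1}^\alpha$ with $\alpha=\one_{[l,j-1]}$ is
$\epsilon_{j,l}$, up to a positive constant and a monomial in the $Q_{i,k}$ with
$k<l$. So $\epsilon_{j,l}\in\cB$. Suppose in addition, by descending induction on
$j$, that $Q_{i,l}\in\cB$ for all $i>j$. Take $M_l^\alpha$ with
$\alpha=\one_{[j,n]}$, and its component which also preserves these $s_{i,l}$. In
this component a waiting customer of class $l$ leaves line $j$ and passes through
all later lines. So it equals $\delta_{j,l}$, up to factors of the same kind.
Hence $Q_{j,l}=1-\epsilon_{j,l}\delta_{j,l}\in\cB$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{tasep}]
Let $H\ge1$. For $\gamma\in[0,H]^E$ consider the multiplication operator
\[
 D_\gamma=D^{EH}q^{\gamma\cdot s}
 =\prod_{l<j}(DQ_{j,l})^{\gamma_{j,l}}D^{H-\gamma_{j,l}} .
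\]
By Proposition \ref{pdiag}, it is a linear combination of products of at most
$CH$ coefficients of the $M_k(x)$, where $C$ does not depend on $H$. If
$L\ge CH+n$, Proposition \ref{pparam} gives $D_\gamma\varpi\in V_L$ and
$\one^TD_\gamma\in V_L^*$. The pairings
\[
 \one^TD_{\gamma'}D_\gamma\varpi
 =\sum_s\varpi(s)\,D(s)^{2EH}\,q^{\gamma\cdot s}\,q^{\gamma'\cdot s}
\]
form the Gram matrix of the linearly independent functions $q^{\gamma\cdot s}$,
with respect to a positive weight. This matrix is nonsingular, so
$R_q(L)\ge(H+1)^E$. Take $H=\lfloor(L-n)/C\rfloor$ for large $L$, and use
$R_q(L)\ge1$ for the remaining values.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAV} G. Amir, O. Angel and B. Valk\'o, The TASEP speed process.
\emph{Ann. Probab.} 39 (2011).

\bibitem{Angel} O. Angel, The stationary measure of a 2-type totally asymmetric
exclusion process. \emph{J. Combin. Theory Ser. A} 113 (2006).

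\bibitem{AAMP} C. Arita, A. Ayyer, K. Mallick and S. Prolhac, Recursive
structures in the multispecies TASEP. \emph{J. Phys. A} 44 (2011).

\bibitem{CGW} L. Cantini, J. de Gier and M. Wheeler, Matrix product formula for
Macdonald polynomials. \emph{J. Phys. A} 48 (2015).

\bibitem{DJLS} B. Derrida, S. A. Janowsky, J. L. Lebowitz and E. R. Speer, Exact
solution of the totally asymmetric simple exclusion process: shock profiles.
\emph{J. Stat. Phys.} 73 (1993).

\bibitem{EFM} M. R. Evans, P. A. Ferrari and K. Mallick, Matrix representation of
the stationary measure for the multispecies TASEP. \emph{J. Stat. Phys.} 135
(2009).

\bibitem{FM06} P. A. Ferrari and J. B. Martin, Multiclass processes, dual points
and $M/M/1$ queues. \emph{Markov Process. Related Fields} 12 (2006).
arXiv:math-ph/0509045.

\bibitem{FM07} P. A. Ferrari and J. B. Martin, Stationary distributions of
multi-type totally asymmetric exclusion processes. \emph{Ann. Probab.} 35 (2007).

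\bibitem{Fliess} M. Fliess, Matrices de Hankel. \emph{J. Math. Pures Appl.} 53
(1974).

\bibitem{HLMW} J. Haglund, K. Luoto, S. Mason and S. van Willigenburg,
Refinements of the Littlewood--Richardson rule. \emph{Trans. Amer. Math. Soc.}
363 (2011).

\bibitem{KOR} W. K\"onig, N. O'Connell and S. Roch, Non-colliding random walks,
tandem queues, and discrete orthogonal polynomial ensembles. \emph{Electron. J.
Probab.} 7 (2002).

\bibitem{KMO} A. Kuniba, S. Maruyama and M. Okado, Multispecies TASEP and
combinatorial $R$. \emph{J. Phys. A} 48 (2015).

\bibitem{KOS} A. Kuniba, M. Okado and T. Scrimshaw, A strange five vertex model
and multispecies ASEP on a ring. arXiv:2408.12092.

\bibitem{Lascoux} A. Lascoux, Double crystal graphs. In \emph{Studies in Memory
of Issai Schur}, Birkh\"auser, 2003.

\bibitem{LS} A. Lascoux and M.-P. Sch\"utzenberger, Keys and standard bases. In
\emph{Invariant Theory and Tableaux}, Springer, 1990.

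\bibitem{MMR} K. Mallick, S. Mallick and N. Rajewsky, Exact solution of an
exclusion process with three classes of particles and vacancies. \emph{J. Phys.
A} 32 (1999).

\bibitem{MNS} O. Mandelshtam, H. Niergarth and K. Singh, Positive expansions of
permuted basement and quasisymmetric Macdonald polynomials at $t=0$.
arXiv:2601.04409.

\bibitem{Martin} J. B. Martin, Stationary distributions of the multi-type ASEP.
\emph{Electron. J. Probab.} 25 (2020).

\bibitem{Mason} S. Mason, An explicit construction of type A Demazure atoms.
\emph{J. Algebraic Combin.} 29 (2009).

\bibitem{PR} H. Pittie and A. Ram, A Pieri--Chevalley formula in the $K$-theory
of a $G/B$-bundle. \emph{Electron. Res. Announc. Amer. Math. Soc.} 5 (1999).

\bibitem{PEM} S. Prolhac, M. R. Evans and K. Mallick, The matrix product solution
of the multispecies partially asymmetric exclusion process. \emph{J. Phys. A} 42
(2009).

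\end{thebibliography}

\end{document}
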